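# On geodesic convexity in the Stein geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stein variational gradient descent approximates a target distribution by moving particles along vector fields from a reproducing kernel Hilbert space. Its mean-field limit is a gradient flow of the KL-divergence, and Duncan, Nüsken and Szpruch raised the problem of finding kernels and targets for which this functional is geodesically convex. In dimension $d\ge2$ we prove that convexity fails for every target and every continuous universal kernel of mild regularity, arbitrarily close to equilibrium. In dimension one we construct, for every smooth positive target, two kernels for which convexity holds globally. Their singularities are $|x-y|$ and $|x-y|^2\log|x-y|$, and we show that every other power-type singularity, as well as every smooth strictly positive definite kernel, is excluded. The first construction extends to all dimensions as a singular matrix-valued kernel.

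## 1. Introduction

Many algorithms for sampling from a density $\pi\propto e^{-V}$ on $\mathbb R^d$ can be read as descent methods for $\mathrm{KL}(\rho|\pi)$. Overdamped Langevin dynamics performs this descent in the Wasserstein geometry. There the KL-divergence is geodesically convex precisely when $V$ is convex, and contraction estimates and functional inequalities follow from this fact (McCann, 1997; Otto and Villani, 2000).

Stein variational gradient descent (SVGD), due to Liu and Wang (2016), instead measures velocity fields in the norm $\|\cdot\|_k$ of the reproducing kernel Hilbert space (RKHS) of a kernel $k$. In the limit of many particles it leads to the equation
$$
\partial_t\rho(x)=\nabla\cdot\Big(\rho(x)\int k(x,y)\,\big[\nabla\rho+\rho\nabla V\big](y)\,dy\Big), \tag{1}
$$
which is the gradient flow of the KL-divergence in the *Stein geometry* (Liu, 2017; Lu et al., 2019). Duncan, Nüsken and Szpruch (2023) derived the geodesic equations of this geometry and computed the Hessian of the KL-divergence. They proposed to study (1) through the inequality
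$$
\operatorname{Hess}_\rho(\Psi,\Psi)\ \ge\ \lambda\,\|v\|_k^2,\qquad v=\int k(\cdot,y)\nabla\Psi(y)\,d\rho(y), \tag{2}
$$
required for all $\rho$ and $\Psi$. This is the Stein counterpart of the Bakry–Émery criterion. They observed that the entropy alone does not supply such a bound, and expected that stronger assumptions on $V$ would be needed.

We show that the decisive factors are the dimension and the singularity of the kernel. For continuous universal kernels in $d\ge2$, no assumption on $V$ yields (2), even with $\lambda=0$. In $d=1$ a suitable kernel yields (2) with no convexity or growth assumption on $V$, but only two orders of singularity can occur.

### 1.1 Previous work

Duncan et al. (2023) proved that $\lambda>0$ is impossible for differentiable kernels. At the single point $\rho=\pi$ and in dimension one, they obtained $\lambda>0$ for a weighted Matérn kernel. Their only bound valid for all $\rho$ concerns the rank-one kernel $xy$, which does not determine the target. They listed higher dimensions and the regime far from equilibrium as open problems. The geometry was developed further by Nüsken and Renger (2021).

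Later convergence results avoid (2). Korba et al. (2020) use an upper bound on the Wasserstein Hessian restricted to the RKHS. Chewi et al. (2020) design a target-dependent variant whose linearisation is the identity. Carrillo et al. (2024) prove the Stein log-Sobolev inequality for weighted kernels with a Coulomb singularity, and Chizat et al. (2026) obtain polynomial rates near equilibrium for Riesz kernels on the torus. Wang and Li (2019) define accelerated flows in the Stein geometry, but their convexity-based rates concern other metrics. To our knowledge, it was not known whether any universal kernel satisfies (2) with $\lambda\ge0$.

Our positive results draw on the geometry of diffeomorphism groups. The $\dot H^1$ metric is that of a sphere (Lenells, 2007; Khesin et al., 2013), which lies behind Theorem 8, and the triangular structure used there goes back to Rosenblatt (1952). The $\dot H^{3/2}$ metric has the same leading order as the Weil–Petersson metric. Bauer et al. (2016) found the positivity of one of the two quadratic forms that appear in the proof of Theorem 9, and Preston and Washabaugh (2018) proved upper bounds for such forms along Weil–Petersson geodesics. The additional ingredient here is that the first form dominates the second.

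### 1.2 Our contribution

Our results are the following.

- For $d\ge2$, the Stein Hessian takes negative values arbitrarily close to $\pi$ (Theorem 4). The kernel may be nondifferentiable, matrix-valued and adapted to the target.
- For $d=1$ and every smooth positive target, we construct a kernel of Sobolev order $1$ for which KL is strongly convex. We also construct a kernel of order $3/2$ for which KL is convex with bounded Hessian (Theorem 9). Neither flow expands the Stein distance (Corollary 11).
- The orders $1$ and $3/2$ are the only possible ones, whatever the target and the tails of the kernel (Theorem 12). In particular, all orders between them fail.
- In every dimension and for every such target, strong convexity is attained by a singular kernel that generates only triangular vector fields (Theorem 8). It fails for weighted Bessel kernels with a Coulomb singularity (Proposition 7).

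Section 2 contains the assumptions, and Section 3 puts the Hessian in a convenient form. Sections 4 and 5 treat $d\ge2$ and $d=1$, and Section 6 concludes. The proofs are collected in the appendices.

## 2. Assumptions and Preliminaries

Throughout, $\pi=Z^{-1}e^{-V}$ is a probability density with $V\in C^\infty(\mathbb R^d)$. For vector fields $v$ and $g$ we write
$$
\theta_v=\pi^{-1}\nabla\cdot(\pi v),\qquad [g,v]=Dv\,g-Dg\,v .
$$
A *test field* is a smooth vector field with compact support.

Kernels are positive definite and take values in $\mathbb R^{d\times d}$, with $k(x,y)=k(y,x)^\top$. A scalar kernel is identified with $kI$. For a test field $m$ we put
$$
Km=\int k(\cdot,y)m(y)\,dy,\qquad\text{so that}\qquad \|Km\|_k^2=\int m\cdot Km\,dx .
$$
The following assumptions are imposed only where stated.

**Assumption 1 (Regularity).** The kernel is continuous, and the derivatives along the diagonal, $\dot k_j(x,y)=\frac{d}{dt}\big|_{t=0}k(x+te_j,y+te_j)$, exist and are continuous. For every compact set $\Omega$, the function
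$$
x\mapsto \sup_{y\in\Omega}\Big\{(1+|\nabla V(x)|)\,|k(x,y)|+\sum_j|\dot k_j(x,y)|\Big\}
$$
belongs to $L^2(\pi)$.

This does not require $k$ to be differentiable, since $\dot k_j=0$ for every translation-invariant kernel. If $\dot K_j$ is the operator with kernel $\dot k_j$, a translation of the integration variable gives
$$
\partial_jKm=K\partial_jm+\dot K_jm. \tag{3}
$$
Thus $Km\in C^1$ and $\theta_{Km}\in L^2(\pi)$.

**Assumption 2 (Universality).** For every test field $w$ there are test fields $m_n$ such that $Km_n\to w$ in $L^2_{\rm loc}$ and $\theta_{Km_n}\to\theta_w$ in $L^2(\pi)$.

Recall that a bounded scalar kernel is integrally strictly positive definite (ISPD) if $\iint k\,d\mu\,d\mu>0$ for every finite signed measure $\mu\neq0$.

**Lemma 1.** *Let $k(x,y)=a(x)\kappa(x-y)a(y)$, with $\kappa$ continuous and $a$ smooth and positive. Assumptions 1 and 2 hold in each of the following cases:*

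1. *$\kappa$ is ISPD and $a,\ |\nabla a|,\ a|\nabla V|\in L^2(\pi)$.*
2. *$\kappa$ decays faster than any polynomial, $\hat\kappa>0$, $a=\pi^{-1/2}$, and $\nabla V$ grows at most polynomially.*

*Proof.* See Appendix A.

The lemma covers the Matérn and inverse multiquadric kernels. It also covers the family $k_{p,\sigma}=\exp(-|x-y|^p/\sigma^p)$, $0<p\le2$, and the weighted Matérn kernel of Duncan et al. (2023).

## 3. Second order calculus and the Lie bracket

Let $\mathcal C=\mathbb R+C_c^\infty(\mathbb R^d)$, and let $M_c$ be the set of probability densities $\rho=h\pi$ with $h\in\mathcal C$ and $\inf h>0$. The velocity field in (1) is
$$
g_h=-K(\pi\nabla h), \tag{4}
$$
which is linear in $h$. The operator in the Stein–Poincaré inequality of Duncan et al. (2023) is $\mathcal L\phi=\theta_{g_\phi}$.

In terms of the *momentum* $m=\rho\nabla\Psi$ and the velocity $v=Km$, the geodesic equations read
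$$
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad \partial_t\Psi+v\cdot\nabla\Psi=0 .
$$
They imply $\frac d{dt}\int m\cdot w\,dx=\int m\cdot[v,w]\,dx$ for a fixed field $w$. Moreover, $\frac d{dt}\mathrm{KL}=-\int\theta_v\,d\rho=-\int m\cdot g_h\,dx$. Differentiating this bilinear expression once more leads to the form
$$
B_h(m,\tilde m)=\int\theta_{v}\,\nabla\cdot(h\pi\tilde v)\,dx+\int m\cdot[g_h,\tilde v]\,dx,\qquad v=Km,\quad \tilde v=K\tilde m, \tag{5}
$$
evaluated at $\tilde m=m$. We abbreviate $B_h(m)=B_h(m,m)$.

In this notation, the three terms of the Hessian in Duncan et al. (2023, Section 5) are $\int m\cdot Dv\,g_h\,dx$, $-\int m\cdot Dg_h\,v\,dx$ and $-\int v\cdot\nabla\theta_v\,d\rho$. So $B_h(m)$ is their expression after one integration by parts, which is how they interpret it for rough kernels.

**Definition 2 (Geodesic convexity).** For $\rho=h\pi\in M_c$ and $\Psi$ such that $\nabla\Psi$ is a test field, set $\operatorname{Hess}_\rho(\Psi,\Psi)=B_h(\rho\nabla\Psi)$. We call KL *$\lambda$-convex* if (2) holds for all such $\rho$ and $\Psi$, and *convex* if it is $0$-convex.

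The definition also applies to singular kernels, provided that $Km\in C^1$ and $\theta_{Km}\in L^2(\pi)$ for all test fields $m$. We will often use that $B_h(m)$ is linear in $h$ for fixed $m$, and that $B_1(m)=\|\theta_v\|^2_{L^2(\pi)}$.

**Remark 3 (Change of variables).** Formula (5) and the norm $\|v\|_k$ are invariant under a diffeomorphism $F$. Here $\pi$ transforms as a measure, $h$ and $\Psi$ as functions, and $v$ as a vector field. The new kernel at $(F(x),F(y))$ is $DF(x)k(x,y)DF(y)^\top$.

## 4. Curvature in higher dimensions

At equilibrium the Hessian is always nonnegative. Our first main result shows that this does not persist in any uniform neighbourhood of $\pi$.

**Theorem 4 (Failure of convexity).** *Let $d\ge2$, and let Assumptions 1 and 2 hold. For every $\varepsilon>0$ there are $\rho\in M_c$ and $\Psi\in C_c^\infty(\mathbb R^d)$ such that*
$$
\sup|\rho/\pi-1|<\varepsilon\qquad\text{and}\qquad \operatorname{Hess}_\rho(\Psi,\Psi)<0 .
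$$

The proof rests on two lemmas. Write $\mathcal U_\varepsilon=\{h\in\mathcal C:\ 0<\sup h<(1+\varepsilon)\inf h\}$. The first lemma removes the constraint that $m/\rho$ is a gradient. Small correlated oscillations of $\rho$ and $\Psi$ produce any prescribed momentum on average, in the spirit of the corrugations of Nash (1954).

**Lemma 5 (Relaxation).** *Let $d\ge2$, and let Assumption 1 hold. Suppose that $B_h(h\pi\nabla\Psi)\ge0$ for all $h\in\mathcal U_\varepsilon$ and $\Psi\in C_c^\infty$. Then $B_h(m)\ge0$ for all $h\in\mathcal U_\varepsilon$ and all test fields $m$.*

One can then test with velocities that almost preserve $\pi$. These are almost null directions of $B_1$, and this determines $\mathcal L$.

**Lemma 6.** *Let $d\ge2$, and let Assumptions 1 and 2 hold. Suppose that $B_h(m)\ge0$ for all $h\in\mathcal U_\varepsilon$ and all test fields $m$. For each open cube $U$ there is $c\in\mathbb R$ such that $\mathcal L\phi-c\phi$ is constant on $U$ for every $\phi\in C_c^\infty$.*

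In dimension $d\ge2$, a continuous kernel smooths too much for $c\neq0$, while $c=0$ contradicts universality.

*Proofs of Lemmas 5 and 6 and of Theorem 4.* See Appendix B.

Lemma 6 suggests trying kernels with a Coulomb singularity, such as those of Carrillo et al. (2024). The model example is the case $s=1$ of the next result.

**Proposition 7.** *Let $d\ge2$ and $k=a(x)\kappa(x-y)a(y)$, where $a>0$ is smooth and $\hat\kappa(\xi)=(1+|\xi|^2)^{-s}$ with $1\le s\le d/2$. Assume $\theta_{Km}\in L^2(\pi)$ for all test fields $m$. Then KL is not $\lambda$-convex for any $\lambda\in\mathbb R$.*

*Proof.* See Appendix B.

Convexity can be recovered if universality is given up as well. Two volume forms of the same finite total mass on a connected noncompact oriented manifold are related by a diffeomorphism (Greene and Shiohama, 1979). Hence there is a diffeomorphism $F:\mathbb R^d\to(0,1)^d$ that maps $\pi$ to Lebesgue measure. On the cube, consider the diagonal matrix kernel with entries
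$$
k_{jj}(u,\tilde u)=\big(\min(u_j,\tilde u_j)-u_j\tilde u_j\big)\prod_{i<j}\delta(u_i-\tilde u_i), \tag{6}
$$
and let $k^\triangle$ be its pull-back to $\mathbb R^d$.

**Theorem 8 (Triangular kernels).** *For every $d\ge1$ and every target $\pi$, the kernel $k=k^\triangle$ satisfies*
$$
\operatorname{Hess}_\rho(\Psi,\Psi)=\tfrac12\|v\|_k^2+\tfrac12\int\theta_v^2\,d\rho . \tag{7}
$$
*In particular, KL is $\frac12$-convex. Moreover, $\mathcal L\phi=\phi-\int\phi\,d\pi$.*

*Proof.* See Appendix B.

## 5. The one-dimensional case

### 5.1 Two convex geometries

Let $d=1$, and let $F$ be the distribution function of $\pi$. We write $\ell=6.28\ldots$ for the length of the unit circle and set $\Lambda=\ell\mathbb Z\setminus\{0\}$. Define
$$
k^{(s)}(x,y)=\frac{G_s(F(x),F(y))}{\pi(x)\pi(y)},\qquad G_s(u,\tilde u)=\sum_{\xi\in\Lambda}\frac{(e^{i\xi u}-1)(e^{-i\xi\tilde u}-1)}{|\xi|^{2s}} . \tag{8}
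$$
The RKHS of $G_s$ consists of the $1$-periodic functions with $v(0)=0$ and $\|v\|^2=\sum_\Lambda|\xi|^{2s}|\hat v(\xi)|^2<\infty$. Thus $G_1=\min(u,\tilde u)-u\tilde u$, and $k^{(1)}=k^\triangle$. The kernel $k^{(3/2)}$ is continuously differentiable, with a singularity of type $|x-y|^2\log|x-y|$.

**Theorem 9 (Convexity for every target).** *For every target $\pi$ on $\mathbb R$, and all $\rho$ and $\Psi$ as in Definition 2,*
$$
\operatorname{Hess}_\rho(\Psi,\Psi)\ge\tfrac12\|v\|_k^2\quad\text{if }k=k^{(1)},\qquad\qquad 0\le\operatorname{Hess}_\rho(\Psi,\Psi)\le\tfrac12\|v\|_k^2\quad\text{if }k=k^{(3/2)} .
$$

*Proof.* See Appendix C.

**Remark 10.** Both kernels satisfy Assumption 2, because their RKHS contains all test fields and its norm controls $\|\theta_v\|_{L^2(\pi)}$. They satisfy Assumption 1 whenever $(1+|V'|)F(1-F)/\pi\in L^2(\pi)$, for instance for Gaussian mixtures. The restriction $d\ge2$ in Theorem 4 is therefore sharp.

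For the logistic target $\pi=\frac12\cosh^{-2}x$, one finds $k^{(1)}=\frac12\pi(x)^{-1/2}e^{-|x-y|}\pi(y)^{-1/2}$. For this target, the weighted Matérn kernel of Duncan et al. (2023) thus gives strong convexity everywhere.

To state the consequences for the flow, let $M_F\supset M_c$ consist of the probability densities $(h\circ F)\pi$ with $h$ smooth, positive and $1$-periodic. Let $d_k^2$ be the infimum of $\int_0^1\|v_\tau\|_k^2\,d\tau$ over smooth curves in $M_F$ with given endpoints and $\partial_\tau\rho+(\rho v)'=0$.

**Corollary 11 (Contraction).** *Let $(k,\lambda)=(k^{(1)},\frac12)$ or $(k^{(3/2)},0)$. Equation (1) has a global solution in $M_F$ for every initial value in $M_F$. Any two such solutions satisfy*
$$
d_k(\rho_t,\tilde\rho_t)\le e^{-\lambda t}d_k(\rho_0,\tilde\rho_0),\qquad \mathrm{KL}(\rho_t|\pi)\le\frac{d_k^2(\rho_0,\pi)}{2t}.
$$

*Proof.* See Appendix C.

### 5.2 Rigidity of the singularity

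We say that $k$ has *order $s>\frac12$* if $K$ is a pseudodifferential operator whose symbol, locally in $x$ and for $|\xi|\ge1$, equals $c(x)|\xi|^{-2s}$ modulo $S^{-2s-\epsilon}_{1,0}$. Here $c$ is smooth and positive, and $\epsilon>0$. We refer to Hörmander (1985, Section 18.1) for the calculus.

The Matérn kernel of smoothness $\nu$ has order $\nu+\frac12$. For $p<2$, the kernel $k_{p,\sigma}$ has order $(1+p)/2$. Smooth positive weights and changes of variables preserve the order, and $k^{(s)}$ has order $s$.

**Theorem 12 (Rigidity).** *Let $d=1$, let Assumption 1 hold, and suppose that KL is convex.*

1. *If $k$ has order $s$, then $s=1$ or $s=\frac32$.*
2. *If $k$ is strictly positive definite, then $k\notin C^{2,2}(\mathbb R\times\mathbb R)$.*

*Proof.* See Appendix C.

Here $C^{2,2}$ means that $\partial_x^i\partial_y^jk$ exists and is continuous for $i,j\le2$. Together with Theorem 4, this settles the question for the family studied by Duncan et al. (2023).

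**Corollary 13.** *Let $d\ge1$ and $\nabla V\in L^2(\pi)$. Then KL is not convex for any of the kernels $k_{p,\sigma}$, $0<p\le2$, $\sigma>0$.*

*Proof.* See Appendix C.

## 6. Conclusions

The Bakry–Émery approach to SVGD is unavailable in dimension $d\ge2$ for kernels satisfying Assumptions 1 and 2. In dimension one it is available for every target, at exactly two orders of singularity. The resulting constants do not depend on the target, even if it is multimodal.

The convex kernels involve a map that uniformises $\pi$. Like the kernel of Chewi et al. (2020), they describe what the geometry permits and are not ready-made algorithms. Theorem 12 leaves open the one-dimensional kernels that have no order and are not $C^{2,2}$. It would also be interesting to know whether a continuous kernel in $d\ge2$ that is not universal can give convexity and still determine the target.

## Appendix A. Proofs for Section 2

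**Proof of Lemma 1.** Assumption 1 follows from $\dot k_j=\big(\partial_j\log a(x)+\partial_j\log a(y)\big)k$.

For Assumption 2, let $(\alpha,\beta)\in L^2(\pi)^d\times L^2(\pi)$ be orthogonal to all pairs $(Km,\theta_{Km})$. Then the distribution
$$
T=a\pi\alpha+\beta\nabla(a\pi)-\nabla(a\pi\beta)
$$
satisfies $\kappa*T=0$. In the first case every mollification of $T$ is integrable, so it vanishes by the ISPD property. In the second case $T$ is tempered and $\hat\kappa\hat T=0$, with $\hat\kappa$ smooth and positive. In both cases $T=0$.

Testing $T$ with $w/a$ shows that $(\alpha,\beta)$ is orthogonal to $(w,\theta_w)$ for every test field $w$. Hence $(w,\theta_w)$ lies in the closure of the pairs $(Km,\theta_{Km})$. ∎

## Appendix B. Proofs for Section 4

Fix a closed ball $\Omega$ and a constant $A$. An *atom* at scale $r\le1$ is a smooth function or vector field $b$, supported in a ball of radius $Ar$ inside $\Omega$, with $|D^lb|\le Ar^{-l}$ for $l=0,1,2$.

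**Lemma 14.** *Under Assumption 1, uniformly over vector atoms $b$ and scalar atoms $\phi$ as $r\to0$,*
$$
\sup_\Omega|Kb|=O(r^d),\qquad \sup_\Omega|DKb|+\|\theta_{Kb}\|_{L^2(\pi)}=o(r^{d-1}),
$$
$$
\sup_\Omega|g_\phi|=O(r^{d-1}),\qquad \sup_\Omega|Dg_\phi|=o(r^{d-2}).
$$

*Proof.* The fields $(1+|\nabla V|)Kb$ and $\dot K_jb$ are $O(r^d)$, both on $\Omega$ and in $L^2(\pi)$. Since $\int\partial_jb=0$, we have $|K\partial_jb(x)|\le Cr^{d-1}\omega_r(x)$, where
$$
\omega_r(x)=\sup\{|k(x,y)-k(x,\tilde y)|:\ y,\tilde y\in\Omega,\ |y-\tilde y|\le Ar\}.
$$
The function $\omega_r$ tends to zero uniformly on $\Omega$, and in $L^2(\pi)$ by dominated convergence. The first line now follows from (3). Its proof used only the bounds on $b$ and $Db$, so it applies to $b=r\pi\nabla\phi$. This gives the second line. ∎

**Proof of Lemma 5.** Fix $h\in\mathcal U_\varepsilon$ and a test field $m$. Let $\Omega$ contain the supports of $m$ and $\nabla h$ in its interior. Choose $0\le\chi\in C_c^\infty$ with $\sum_{z\in\mathbb Z^d}\chi(\cdot-z)=1$, and $\tilde\chi\in C_c^\infty$ equal to one near $\operatorname{supp}\chi$. For $\delta>0$ and indices $i=(z,j)\in r\mathbb Z^d\times\{1,\dots,d\}$, put
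$$
\phi_i=\delta\,\chi\Big(\frac{x-z}r\Big)\frac{m_j}{\pi},\qquad \psi_i=\frac{x_j-z_j}{\delta}\,\tilde\chi\Big(\frac{x-z}r\Big).
$$
We keep only the $O(r^{-d})$ indices with $\phi_i\ne0$. By construction, $\sum_i\pi\phi_i\nabla\psi_i=m$.

Let $\epsilon_i$ be independent uniform random signs, and set
$$
h_r=h+\sum_i\epsilon_i\phi_i,\qquad \Psi_r=\sum_i\epsilon_i\psi_i .
$$
We have $|h_r-h|\le C\delta$ with $C$ independent of $r$. We may therefore fix $\delta$ so that $h_r\in\mathcal U_\varepsilon$ for all $r$ and all choices of signs. The momentum $m_r=h_r\pi\nabla\Psi_r$ equals
$$
m_r=m+\sum_i\epsilon_i\,h\pi\nabla\psi_i+\sum_{i\ne i'}\epsilon_i\epsilon_{i'}\,\pi\phi_i\nabla\psi_{i'} .
$$
Thus $h_r-h$ and $m_r-m$ are sums of atoms. Each coefficient is a nonconstant monomial in the signs at sites within distance $O(r)$ of its atom.

Expand $\mathbb E\,B_{h_r}(m_r,m_r)$ by trilinearity. The term without atoms is $B_h(m)$. Terms with exactly one atom have mean zero. A term with two or three atoms has mean zero unless each monomial shares a sign with another one, and in that case all its sites lie within distance $O(r)$ of each other. Only $O(r^{-d})$ such terms remain.

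To estimate them, write (5) as
$$
B_h(m,\tilde m)=\int h\,\theta_v\theta_{\tilde v}\,d\pi+\int\theta_v\,\tilde v\cdot\nabla h\,d\pi+\int m\cdot D\tilde v\,g_h\,dx-\int m\cdot Dg_h\,\tilde v\,dx .
$$
An atom has $L^1$ norm $O(r^d)$, and its gradient has $L^1$ norm $O(r^{d-1})$. With Lemma 14, this gives the following orders for the four integrals, where $\phi,b,\tilde b$ are atoms.

| | first | second | third | fourth |
|---|---|---|---|---|
| $B_h(b,\tilde b)$ | $o(r^{2d-2})$ | $o(r^{2d-1})$ | $o(r^{2d-1})$ | $O(r^{2d})$ |
| $B_\phi(b,m)$ | $o(r^{2d-1})$ | $o(r^{2d-2})$ | $O(r^{2d-1})$ | $o(r^{2d-2})$ |
| $B_\phi(m,b)$ | $o(r^{2d-1})$ | $O(r^{2d-1})$ | $o(r^{2d-2})$ | $o(r^{2d-2})$ |

The second row also bounds $B_\phi(b,\tilde b)$, because $K\tilde b$ is bounded in $C^1(\Omega)$. Consequently
$$
0\le\mathbb E\,B_{h_r}(m_r)=B_h(m)+o(r^{d-2}).
$$
Since $d\ge2$, the claim follows as $r\to0$. ∎

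**Proof of Lemma 6.** Let $\phi\in C_c^\infty$ be so small that $1\pm\phi\in\mathcal U_\varepsilon$. Linearity in $h$ gives $|B_\phi(m)|\le B_1(m)=\|\theta_v\|^2_{L^2(\pi)}$. By polarisation,
$$
|B_\phi(m,\tilde m)+B_\phi(\tilde m,m)|\le2\|\theta_v\|_{L^2(\pi)}\|\theta_{\tilde v}\|_{L^2(\pi)} . \tag{9}
$$
Choose $\tilde m=-\pi\nabla\phi$, so that $\tilde v=g:=g_\phi$ and $\theta_g=\mathcal L\phi$. Integration by parts gives
$$
\int\tilde m\cdot[g,v]\,dx=-\int\big(g\cdot\nabla(v\cdot\nabla\phi)-v\cdot\nabla(g\cdot\nabla\phi)\big)d\pi=\int\big(\theta_g\,v\cdot\nabla\phi-\theta_v\,g\cdot\nabla\phi\big)d\pi .
$$
Since $[g,g]=0$, it follows that
$$
B_\phi(m,\tilde m)+B_\phi(\tilde m,m)=2\int\mathcal L\phi\,\big(\phi\,\theta_v+v\cdot\nabla\phi\big)\,d\pi .
$$

Let $w$ be a test field with $\theta_w=0$, and let $v=Km$ approach $w$ as in Assumption 2. Then (9) yields $\int\mathcal L\phi\;w\cdot\nabla\phi\,d\pi=0$. By homogeneity this holds for all $\phi\in C_c^\infty$. The choice $w=\pi^{-1}(\partial_j\eta\,e_i-\partial_i\eta\,e_j)$ with $\eta\in C_c^\infty$ shows that $d(\mathcal L\phi)\wedge d\phi=0$ in the sense of distributions. Polarising once more,
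$$
d(\mathcal L\phi)\wedge d\psi+d(\mathcal L\psi)\wedge d\phi=0,\qquad\phi,\psi\in C_c^\infty. \tag{10}
$$

Choose $\psi_j\in C_c^\infty$ with $\psi_j=x_j$ on $U$, and let $f_j=\mathcal L\psi_j$. We work on $U$. For the pair $(\psi_j,\psi_j)$, identity (10) says that $f_j$ depends only on $x_j$. For $(\psi_i,\psi_j)$ with $i\ne j$, it gives $f_i'(x_i)=f_j'(x_j)$, so all these derivatives equal one constant $c$. For $(\phi,\psi_j)$, it gives $d(\mathcal L\phi-c\phi)\wedge dx_j=0$. This holds for every $j$, and $d\ge2$, so $\mathcal L\phi-c\phi$ is constant on $U$. ∎

**Proof of Theorem 4.** Suppose the statement fails for some $\varepsilon$. Every $h\in\mathcal U_\varepsilon$ with $\int h\,d\pi=1$ satisfies $\sup|h-1|<\varepsilon$, and $B_h(h\pi\nabla\Psi)$ is homogeneous in $h$. Hence Lemmas 5 and 6 apply. Fix a cube $U$ and the corresponding constant $c$.

Take $x_0\in U$, a nonzero $\phi\in C_c^\infty$, and $\phi_r=\phi((\cdot-x_0)/r)$. By Lemma 14, $\sup_U|\mathcal L\phi_r|=o(r^{d-2})$, which tends to zero. For small $r$, the oscillation of $\mathcal L\phi_r$ on $U$ equals $|c|\operatorname{osc}\phi$. Therefore $c=0$.

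Now take a nonzero $\phi\in C_c^\infty(U)$ with $\int\phi\,d\pi=0$. Then $\|g_\phi\|_k^2=\int\phi\,\mathcal L\phi\,d\pi=0$. It follows that $\int\nabla\phi\cdot Km\,d\pi=-\int m\cdot g_\phi\,dx=0$ for all test fields $m$. Assumption 2 with $w=\nabla\phi$ gives $\nabla\phi=0$, a contradiction. ∎

**Proof of Proposition 7.** Put $\alpha=d-2s\in[0,d-2]$. The Bessel kernel $\kappa$ is radial and smooth away from the origin. As $z\to0$, it satisfies $\nabla\kappa(z)\sim-c\,z|z|^{-\alpha-2}$ with $c>0$, and this relation may be differentiated. In particular, $\kappa\to\infty$ and $z\cdot\nabla\kappa/\kappa\to-\alpha$.

Suppose that KL is $\lambda$-convex. Let $h,\eta\ge0$ be test functions with disjoint supports and $\int h\,d\pi=\int\eta\,dx=1$, and let $e$ be a unit vector. Choose $\psi\in C_c^\infty$ equal to $e\cdot x$ near $\operatorname{supp}\eta$ and to zero near $\operatorname{supp}h$. The density $h\pi+\epsilon\eta+\epsilon^2\pi$ and the potential $\psi/\epsilon$ have momentum $\eta e+\epsilon\pi\nabla\psi$. Normalising and letting $\epsilon\to0$, we obtain
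$$
B_h(\eta e)\ge\lambda\|K(\eta e)\|_k^2 .
$$

Let $\eta$ be a rescaled radial bump that concentrates at a point $y\notin\operatorname{supp}h$. Then $\|K(\eta e)\|_k^2=\iint k(z,\tilde z)\eta(z)\eta(\tilde z)\to\infty$, while the first integral in (5) stays bounded. With $g=g_h$, the second integral is
$$
\iint\Big[\tfrac12\big(g(z)\cdot\nabla_z+g(\tilde z)\cdot\nabla_{\tilde z}\big)k(z,\tilde z)-k(z,\tilde z)\,e\cdot Dg(z)e\Big]\eta(z)\eta(\tilde z)\,dz\,d\tilde z .
$$
Divide by $\|K(\eta e)\|_k^2$, and use that the law of $z-\tilde z$ under $\eta\otimes\eta$ is rotation invariant. In the limit,
$$
g\cdot\nabla\log a-\frac{\alpha}{2d}\nabla\cdot g-e\cdot Dg\,e\ \ge\ \lambda\qquad\text{at }y .
$$

Next let $h\pi\to\delta_x$ with $x\neq y$, so that $g(y)$ becomes $\nabla_xk(x,y)-k(x,y)\nabla V(x)$. Choose $e\perp y-x$. As $y\to x$, the left-hand side is asymptotic to
$$
-c\,a(x)^2\Big(1+\frac{\alpha(d-2-\alpha)}{2d}\Big)|y-x|^{-\alpha-2}.
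$$
This tends to $-\infty$, a contradiction. ∎

**Proof of Theorem 8.** By Remark 3 we may work on the cube with Lebesgue measure, where $\theta_v=\nabla\cdot v$. Let $\mathfrak t$ be the space of smooth fields $w$ on $[0,1]^d$ such that $w_j$ depends only on $u_1,\dots,u_j$ and vanishes for $u_j\in\{0,1\}$. This space is closed under brackets.

For a test field $m$, formula (6) shows that $v=Km\in\mathfrak t$ and $-\partial_j^2v_j=\int m_j\,du_{j+1}\cdots du_d$. Hence, for $w\in\mathfrak t$,
$$
\int m\cdot w=\sum_j\int\partial_jv_j\,\partial_jw_j=\int\theta_v\theta_w . \tag{11}
$$
In the last step, the mixed terms with $i\neq j$ vanish upon integration in $u_{\max(i,j)}$. In particular, $\|v\|_k^2=\int\theta_v^2$.

Every smooth function $f$ of mean zero equals $\theta_w$ for some $w\in\mathfrak t$. Indeed, take $w_j=\int_0^{u_j}(f_j-f_{j-1})$, where $f_j$ is the average of $f$ over $u_{j+1},\dots,u_d$. Applying (11) with $m=-\nabla h$ therefore gives $\theta_{g_h}=h-\int h$, which is the claim about $\mathcal L$.

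Now let $\int h=1$ and $g=g_h$. Since $\theta_{[g,v]}=g\cdot\nabla\theta_v-v\cdot\nabla\theta_g$ and $g$ is tangent to the boundary, (11) gives
$$
\int m\cdot[g,v]=\int\theta_v\,\big(g\cdot\nabla\theta_v-v\cdot\nabla h\big)=-\frac12\int(h-1)\theta_v^2-\int\theta_v\,v\cdot\nabla h .
$$
Adding $\int\theta_v\nabla\cdot(hv)=\int h\theta_v^2+\int\theta_v\,v\cdot\nabla h$ yields (7). ∎

## Appendix C. Proofs for Section 5

We begin with a pointwise formula. In dimension one, $\int m[g,v]=\int g\,(2mv'+m'v)$. Whenever $v$ is smooth and $h$ has compact support, (4) and (5) therefore give
$$
B_h(m)=\int Q\,h\,d\pi,\qquad Q=\theta_{K(2mv'+m'v)}-v\,\theta_v' . \tag{12}
$$
For Lebesgue measure and $K=|D|^{-2s}$, on the line or on the circle, the same computation produces
$$
Q=\partial|D|^{-2s}(2mv'+m'v)-vv'',\qquad m=|D|^{2s}v . \tag{13}
$$
Let $v$ be real, with Fourier expansion in the modes $\hat v(\xi)e^{i\xi u}$. After symmetrisation, $Q(u)$ is the sum or integral of $q(\xi,\eta)\,\hat v(\xi)\overline{\hat v(\eta)}\,e^{i(\xi-\eta)u}$, where
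$$
q(\xi,\eta)=\frac{\xi^2+\eta^2}{2}-\frac{\xi-\eta}{2|\xi-\eta|^{2s}}\Big[(\xi-2\eta)|\xi|^{2s}+(2\xi-\eta)|\eta|^{2s}\Big],\qquad q(\xi,\xi)=\xi^2. \tag{14}
$$

**Proof of Theorem 9.** The case $s=1$ is contained in Theorem 8. Let $s=\frac32$. We work in the variable $u=F(x)$, regarded as a point of $\mathbb T=\mathbb R/\mathbb Z$, and write $\langle v,w\rangle=\sum_\Lambda|\xi|^3\,\overline{\hat v(\xi)}\hat w(\xi)$.

*Step 1: Reduction to the circle.* For $m\in C_c^\infty(0,1)$, the function $v=Km$ satisfies $v(0)=0$ and $\hat v(\xi)=|\xi|^{-3}\int m\,(e^{-i\xi u}-1)\,du$. Hence $v\in H^2(\mathbb T)$, and $\int mw=\langle v,w\rangle$ for every $w\in H^1(\mathbb T)$ with $w(0)=0$.

The field $g=g_h$ is smooth on $\mathbb T$, vanishes at $0$, and equals $-|D|^{-3}h'$ up to a constant. Taking $w=[g,v]$, we find that $B_h(m)$ equals
$$
\mathcal B_h(v):=\int v'(hv)'\,du+\langle v,[g,v]\rangle . \tag{15}
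$$
We prove $0\le\mathcal B_h(v)\le\frac12\|v\|^2$ for all smooth probability densities $h$ on $\mathbb T$ and all $v\in H^2(\mathbb T)$.

Since $|\langle v,w\rangle|\le C\|v\|_{H^2}\|w\|_{H^1}$, the form $\mathcal B_h$ is continuous on $H^2$. We may thus assume that $v$ is a trigonometric polynomial. With $m=|D|^3v$, the function $2mv'+m'v$ has mean zero, so the constant in $g$ plays no role. Therefore $\mathcal B_h(v)=\int hQ$, with $Q$ as in (13). Adding a constant $c$ to $v$ changes $Q$ by $c(\partial|D|^{-3}m'-v'')=0$, so we may assume $\hat v(0)=0$. It remains to show that $0\le Q\le\frac12\|v\|^2$ pointwise.

*Step 2: The symbol.* For $\xi,\eta>0$ we have the identities
$$
(\xi-2\eta)\xi^3+(2\xi-\eta)\eta^3=(\xi-\eta)^2(\xi^2-\eta^2),
$$
$$
(\xi+2\eta)\xi^3+(2\xi+\eta)\eta^3=(\xi+\eta)^2(\xi^2+\eta^2)-2\xi^2\eta^2 .
$$
Inserting them into (14) gives
$$
q(\xi,\eta)=\min(\xi,\eta)^2,\qquad q(\xi,-\eta)=\frac{\xi^2\eta^2}{(\xi+\eta)^2}.
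$$
Fix $u$, and set $z_n=n\ell\,\hat v(n\ell)e^{in\ell u}$ for $n\ge1$. Then
$$
Q(u)=2S+2\operatorname{Re}\sum_{n,j\ge1}C_{nj}z_nz_j,\qquad S=\sum_{n,j\ge1}A_{nj}z_n\bar z_j ,
$$
where
$$
A_{nj}=\frac{\min(n,j)}{\max(n,j)},\qquad C_{nj}=\frac{nj}{(n+j)^2}.
$$

*Step 3: Domination.* As functions of $t=\log n-\log j$, these entries are $e^{-|t|}$ and $e^t/(1+e^t)^2$. The Fourier transform of the first function is $2/(1+\omega^2)$. That of the second is
$$
\int_0^\infty\frac{r^{i\omega}\,dr}{(1+r)^2}=|\Gamma(1+i\omega)|^2=\prod_{j\ge1}\Big(1+\frac{\omega^2}{j^2}\Big)^{-1}\in\Big(0,\frac1{1+\omega^2}\Big].
$$
By Fourier inversion, the matrices $C$ and $\frac12A-C$ are positive semidefinite. Writing $z=x+iy$ with real sequences $x$ and $y$, we get
$$
\Big|\operatorname{Re}\sum C_{nj}z_nz_j\Big|=|x\cdot Cx-y\cdot Cy|\le x\cdot Cx+y\cdot Cy\le\tfrac12S .
$$
Thus $0\le S\le Q(u)\le3S$.

Finally, the inequality $2|z_nz_j|\le\frac nj|z_n|^2+\frac jn|z_j|^2$ gives
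$$
S\le\sum_n|z_n|^2\Big(n+\sum_{j>n}\frac{n^2}{j^2}\Big)\le2\sum_nn|z_n|^2=\frac{\|v\|^2}{\ell}.
$$
Since $3/\ell<\frac12$, the proof is complete. ∎

**Proof of Corollary 11.** In the variable $u$, equation (1) becomes
$$
\partial_th+(hg)'=0,\qquad g'=|D|^{2-2s}(h-1),\qquad g(0)=0 .
$$
For $s=1$ we have $g'=h-1$. For $s=\frac32$, $g'$ is the convolution of $h$ with $-\frac2\ell\log|1-e^{i\ell u}|$, which is integrable and larger than $-1$. In both cases,
$$
g'\ge-1,\qquad \|g'\|_\infty\le C\|h\|_\infty,\qquad \|g\|_{H^{j+1}}\le C\|h\|_{H^j}.
$$
The usual $H^j$ energy estimates for transport equations then give a unique smooth solution. It depends smoothly on parameters and persists as long as $h$ is bounded. Along characteristics, $\frac d{dt}\log h=-g'\le1$. So the solution is global, and it stays positive. We denote it by $S_th$.

We now use the Eulerian argument of Otto and Westdickenberg (2005) and Daneri and Savaré (2008). Define $\mathcal B_h$ by (15), using the inner product of order $s$. The proofs of Theorems 8 and 9 show that $\mathcal B_h(v)\ge\lambda\|v\|^2$ for smooth periodic $v$ with $v(0)=0$.

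Given a smooth curve $(h_\tau)$, put $h=S_{\gamma(\tau)t}h_\tau$, where $\gamma(\tau)=1$ or $\gamma(\tau)=\tau$. Define $v$ by $\partial_\tau h+(hv)'=0$ and $v(0)=0$. Equality of mixed derivatives gives $\partial_t(hv)=\partial_\tau(\gamma hg)$, that is,
$$
\partial_tv=\partial_\tau(\gamma g)-\gamma[g,v].
$$
Moreover, $\langle v,g\rangle=\int hv'=-\partial_\tau\mathrm{KL}$ and $\langle v,\partial_\tau g\rangle=-\int v'(hv)'$. Therefore
$$
\tfrac12\partial_t\|v\|^2=-\frac{d\gamma}{d\tau}\,\partial_\tau\mathrm{KL}-\gamma\,\mathcal B_h(v).
$$

For $\gamma=1$, the action of the curve decays at least like $e^{-2\lambda t}$. This proves the first estimate. For $\gamma=\tau$ and a curve from $\pi$ to $\rho_0$, we obtain
$$
\frac12\frac d{dt}\int_0^1\|v\|^2\,d\tau\le-\mathrm{KL}(\rho_t|\pi).
$$
Integrating in $t$ and using that KL decreases along the flow proves the second estimate. ∎

**Proof of Theorem 12.** In dimension one, every test field is of the form $\rho\Psi'$. Applying convexity to $h+\epsilon$, after normalisation, and letting $\epsilon\to0$, we obtain
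$$
B_h(m)\ge0\qquad\text{for all }m\in C_c^\infty\text{ and }0\le h\in C_c^\infty . \tag{16}
$$
Let $\chi_R=\chi(\cdot/R)$, where $0\le\chi\in C_c^\infty$ equals one near the origin. By (4) and Assumption 1,
$$
g_{\chi_R}\to0\quad\text{locally uniformly as }R\to\infty. \tag{17}
$$

*Part 1, the case $s>1$.* Let $g=g_h$ with $h$ as in (16). The second integral in $B_h(m)$ is the quadratic form of the symmetric part of $(g\partial-g')K$. This symmetric part is
$$
\tfrac12\big(g\partial K-Kg\partial-g'K-2Kg'\big).
$$
It is a pseudodifferential operator with principal symbol $\frac12(\mathcal Dg)\,|\xi|^{-2s}$, where
$$
\mathcal Dg=c'g+(2s-3)\,c\,g' .
$$
Apply (16) to $m=f\cos(nx)$ and $m=f\sin(nx)$, with $f\in C_c^\infty$, and add the results. The first integral in (5) contributes $O(n^{2-4s})=o(n^{-2s})$. Letting $n\to\infty$ gives $\int f^2\,\mathcal Dg_h\ge0$, and so $\mathcal Dg_h\ge0$.

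If $0\le h\le1$ and $R$ is large, the same holds for $\chi_R-h$. Hence $0\le\mathcal Dg_h\le\mathcal Dg_{\chi_R}$. By (17), the right-hand side tends to zero in the sense of distributions. By linearity, $\mathcal Dg_h=0$ for every $h\in C_c^\infty$. If $s\neq\frac32$, however, the operator $h\mapsto\mathcal Dg_h$ is elliptic and cannot vanish. Therefore $s=\frac32$.

*Part 1, the case $\frac12<s<1$.* Let $h$ and $m$ be as in (16), with $\int m=0$. Put $h_r=h(\cdot/r)$ and $m_r=m(\cdot/r)$.

Near the origin, $K$ is the sum of a smoothing operator and an operator with a symbol $b(x,\xi)$. The rescaled symbol $r^{-2s}b(rx,\xi/r)$ converges to $c(0)|\xi|^{-2s}$ and is bounded by $C|\xi|^{-2s}$. Its $x$-derivative is bounded by $Cr|\xi|^{-2s}$. Since $\hat m(\xi)=O(|\xi|)$, dominated convergence applies. The smoothing part contributes $O(r^2)$ to $Km_r$. The same argument applies to the operator $K\pi$ acting on $h_r'$. Thus, in $C^1_{\rm loc}$,
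$$
r^{-2s}(Km_r)(r\,\cdot)\to c(0)\,v,\qquad r^{1-2s}g_{h_r}(r\,\cdot)\to c(0)\pi(0)\,g,
$$
where now $v=|D|^{-2s}m$ and $g=-|D|^{-2s}h'$. Multiplying (16) by $r^{1-4s}$ and letting $r\to0$ gives
$$
\int v'(hv)'+\int m[g,v]\ge0 .
$$
By approximation this holds for all Schwartz functions $m$ of mean zero. Hence $Q\ge0$ in (13) for every real $v$ with $\hat v\in C_c^\infty(\mathbb R\setminus\{0\})$.

Choose $\hat v(\xi)=\xi^{-2}f(\log|\xi|)$ with $f\in C_c^\infty$ real. Then $Q(0)\ge0$ becomes
$$
\iint E(t-\tilde t)f(t)f(\tilde t)\,dt\,d\tilde t\ge0,\qquad E(t)=e^{-t}\big(q(1,e^t)+q(1,-e^t)\big).
$$
By (14), the function $E$ is even, continuous and $O(e^{-(2s-1)|t|})$. Letting $f$ approximate the indicator functions of long intervals, we conclude that $\int E\ge0$.

We now compute this integral. Put $\delta=2-2s\in(0,1)$ and $\varphi(r)=|r|^{-\delta}-1$. From (14),
$$
\int E=\mathrm{p.v.}\!\int_{-1}^1\frac{2q(1,\eta)-\eta}{\eta^2}\,d\eta=-\,\mathrm{p.v.}\!\int_{-1}^1\Big[\frac{1-2\eta}{\eta^2(1-\eta)}\,\varphi\Big(\frac1{1-\eta}\Big)+\frac{2-\eta}{1-\eta}\,\varphi\Big(\frac{-\eta}{1-\eta}\Big)\Big]d\eta .
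$$
Restrict the integral to $\eta<1-1/R$, and substitute the argument of $\varphi$ in each term. The two terms then have the same integrand, on $(\frac12,R)$ and on $(1-R,\frac12)$ respectively. Letting $R\to\infty$, with principal values at $1$ and at infinity,
$$
\int E=-\,\mathrm{p.v.}\!\int_{\mathbb R}\frac{2-r}{(1-r)^2}\,\varphi(r)\,dr=-\,\mathrm{p.v.}\!\int_0^\infty\frac{4\varphi(r)}{(1-r^2)^2}\,dr=-4\int_0^1\frac{(r^{-\delta}-1)(1-r^{2+\delta})}{(1-r^2)^2}\,dr .
$$
The last two steps use the substitutions $r\mapsto-r$ and $r\mapsto1/r$. The final expression is negative, a contradiction.

*Part 2.* Suppose that $k\in C^{2,2}$ is strictly positive definite. We first find $0\le h\in C_c^\infty$ such that $g_h$ has a nondegenerate attracting zero.

For $a\ne b$, the map $\phi\mapsto(g_\phi(a),g_\phi(b))$ from $C_c^\infty$ to $\mathbb R^2$ is onto. Otherwise some nontrivial combination $\pi\,(p_1k(\cdot,a)+p_2k(\cdot,b))$ would be constant. Being integrable, it would vanish, which contradicts strict positive definiteness.

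Choose $\phi_2$ with $g_{\phi_2}>0$ on some interval $[a,b]$, and then $\phi_1$ with $g_{\phi_1}(a)>0>g_{\phi_1}(b)$. Set
$$
L=1+\max_{[a,b]}|g_{\phi_1}/g_{\phi_2}|,\qquad C_0=\sup|\phi_1|+L\sup|\phi_2|,\qquad f=g_{\phi_1+C_0\chi_R}/g_{\phi_2}.
$$
For large $R$, (17) gives $|f|\le L$ on $[a,b]$ and $f(a)>f(b)$. So $f'(y_*)<0$ for some $y_*\in(a,b)$. The function $h=C_0\chi_R+\phi_1-f(y_*)\phi_2$ is nonnegative. Its field $g=g_h=g_{\phi_2}\,(f-f(y_*))$ is of class $C^2$ and satisfies $g(y_*)=0$ and $g'(y_*)=-\gamma<0$.

For this $h$, the first integral in $B_h(m)$ is at most $C\int_{\operatorname{supp}h}(v^2+v'^2)\,dx$. This expression is the quadratic form of a positive operator $N$ on the RKHS, with
$$
\operatorname{tr}N=C\int_{\operatorname{supp}h}(k+\partial_x\partial_yk)(x,x)\,dx<\infty .
$$

Let $\Phi_t$ be the flow of $g$, and fix distinct points $y_1,\dots,y_n$ close to $y_*$. Let $A_t$ be the Gram matrix of the functions $k(\cdot,\Phi_t(y_i))/\Phi_t'(y_i)$. For $p\in\mathbb R^n$, put $m_t=\sum_ip_i\,\delta_{\Phi_t(y_i)}/\Phi_t'(y_i)$ and $v_t=Km_t$. By continuity, (16) extends to such momenta. Hence
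$$
p\cdot A_tp=\|v_t\|_k^2,\qquad \tfrac12\,p\cdot\dot A_tp=\int[g,v_t]\,dm_t\ge-\langle v_t,Nv_t\rangle_k .
$$
Summing over an $A_t$-orthonormal basis gives
$$
\frac d{dt}\log\det A_t\ge-2\operatorname{tr}N, \tag{18}
$$
a bound that does not depend on $n$.

On the other hand, $|\Phi_t(y_i)-y_*|\le Ce^{-\gamma t}$ and $\Phi_t'(y_i)\ge C^{-1}e^{-\gamma t}$. The map $y\mapsto k(\cdot,y)$ is of class $C^2$ with values in the RKHS. By linear interpolation, each of the $n-2$ functions $k(\cdot,\Phi_t(y_i))$ at the inner points is within $Ce^{-2\gamma t}$ of the span of the two at the outer points. Therefore
$$
\det A_t\le C_n\,e^{2n\gamma t}\,e^{-4(n-2)\gamma t}=C_n\,e^{-(2n-8)\gamma t}.
$$
For large $n$ this contradicts (18) as $t\to\infty$. ∎

**Proof of Corollary 13.** The kernels $k_{p,\sigma}$ are ISPD (Duncan et al., 2023, Section 6.1). Lemma 1 and Theorems 4 and 12 therefore cover every case except $d=p=1$.

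In that case we rescale so that $K=(1-\partial^2)^{-1}$. For $v\in C_c^\infty$, put $m=v-v''$ and $P=K(v^2+\frac12v'^2)$. Then $K(2mv'+m'v)=vv'+P'$, an identity familiar from the Camassa–Holm equation (Constantin and Escher, 1998). By (12) and (16), convexity implies
$$
Q=\tfrac12v'^2+(V''-1)v^2+P-V'P'\ge0 .
$$
Fix $x$. If $v\neq0$ is supported in $(x,\infty)$, then $P'(x)=P(x)>0$, and so $V'(x)\le1$. If instead $v$ is even about $x$ and tends to $e^{-|\cdot-x|}$ in $H^1$, then $v'(x)=P'(x)=0$, $v(x)\to1$ and $P(x)\to\frac12$. This gives $V''(x)\ge\frac12$. The two bounds cannot both hold on all of $\mathbb R$. ∎
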